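\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\title{Scrolls and the de la Garza phenomenon in multi-factor experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression model with $k$ parameters shows the de la Garza phenomenon if every optimality criterion has an optimal design with at most $k$ support points. For models with several factors, Dette, Liu and Yue proposed sufficient conditions in terms of the lengths of the regression vectors. We show that their length criterion is false, and we replace it by criteria based on the directions of these vectors.

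If the vectors have constant length and their directions fill a normal scroll over a real component of a curve of genus zero or one, then $k$ points suffice, for any number of factors. Conversely, an analytic model of constant length with $m$ effective factors and $k\ge2(m+1)^2$ can show the phenomenon only if its directions are dense in an $m$-dimensional scroll for the Zariski topology. Under a regularity condition, which cannot be omitted, this scroll must be normal and of genus at most one. We also give bounds on the number of support points, a sufficient condition for variable lengths, and a complete answer for finite design spaces.
\end{abstract}

\section{Introduction}

The computation of an optimal design becomes much easier once the number of its support points is known. The model result is due to de la Garza (1954): in polynomial regression with $k$ coefficients on an interval, every information matrix can be obtained from $k$ points. Yang and Stufken (2009, 2012), Yang (2010), Dette and Melas (2011) and Dette and Schorning (2013) found many other models in which every design is dominated in the Loewner ordering by a design with $k$ points. Their arguments count zeros on an interval and concern a single factor.

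Dette, Liu and Yue (2020) addressed several factors through the induced design space, that is, the set of all regression vectors. Their Theorem 2.1 distributes the support points of an optimal design over at most $k$ hyperplanes of a dual problem, with vectors of equal length on each. Their Theorem 2.2 concludes that $k$ points suffice if no two regression vectors have the same length. Example \ref{ex:counter} below contradicts both statements. Moreover, the length condition never holds when the induced design space contains a two-dimensional disc, since no continuous real function on a disc is injective. The question of which multi-factor models show the phenomenon therefore needs another approach.

The closest results come from the truncated moment problem. The theorem of Blekherman, Smith and Velasco (2016) implies that $k$ atoms represent all second moments on the real points of a variety of minimal degree; see also Hildebrand (2016). This covers rational normal scrolls, where it is closely related to matrix Gauss quadrature (Sinap and Van Assche, 1994). For curves, upper bounds were obtained by Riener and Schweighofer (2018) and di Dio and Kummer (2021). Baldi, Blekherman and Sinn (2024, Proposition 6.1.3) proved that $k$ atoms suffice on a real component of an elliptic normal curve.

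In this paper we extend the last result from curves to scrolls of every dimension, by a different method. We then prove a converse: if the number of parameters is large, analytic models of constant length which show the phenomenon must be algebraic and linear in all factors but one. Together these results give a classification, subject to one regularity condition. To our knowledge the converse, and the results for scrolls of positive genus and dimension at least two, are new.

Section 2 contains the classification and bounds on the number of support points. Section 3 treats vectors of unequal length and finite design spaces. Section 4 applies the results to three families of models, and the proofs are collected in Section 5.

\section{Optimal designs and the variety of directions}

Consider the model $y=f^\top(x)\theta+\varepsilon$ with independent errors of constant variance. The design space $\cX$ is compact, and $f:\cX\to\R^k$ is continuous with linearly independent components. Let $V$ be the span of these components and $\cF=f(\cX)$ the induced design space. A design $\xi$ is a finitely supported probability measure on $\cX$, with information matrix
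\[
M(\xi)=\int f(x)f^\top(x)\,\xi(dx).
\]
A criterion $\phi$ is an information function in the sense of Pukelsheim (2006): it is nonnegative, nonconstant, positively homogeneous, superadditive and upper semicontinuous on the nonnegative definite matrices.

Let $\nu$ be the least integer such that every criterion has an optimal design with at most $\nu$ support points. The $D$-criterion shows that $\nu\ge k$. The \emph{de la Garza phenomenon} is the equality $\nu=k$.

\begin{example}\label{ex:counter}
Let $f(x)=x$ on $\cX=\{(1,0),(0,2),(1,2)\}$. A design with weights $w_1,w_2,w_3$ has
\[
\det M=4(w_1w_2+w_1w_3+w_2w_3).
\]
The only $D$-optimal design is uniform on all three points. Yet $k=2$, and the three vectors have different lengths. This contradicts Theorems 2.1 and 2.2(b) of Dette, Liu and Yue (2020). Their proof assumes that at most $k$ constraints are active at the dual optimum, whereas here three are active.
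\end{example}

We look at directions instead of lengths. The \emph{variety of directions} $X\subset\PP^{k-1}(\CC)$ is the smallest projective algebraic set that contains $[v]$ for all nonzero $v\in\cF$.

The relevant varieties come from models of the local form
\begin{equation}\label{ruled}
f(t,u)=u_1f_1(t)+\dots+u_mf_m(t),
\end{equation}
where the $f_j$ are vector functions of one variable. To describe them globally, let $C$ be a smooth irreducible projective curve of genus $g$, and let $E$ be a vector bundle of rank $m$ on $C$. Suppose that $V_\CC=V\otimes\CC$ is a subspace of $H^0(E)$ which generates every fibre. For $t\in C$ and $u\in E_t^*$, the functional $a\mapsto u(a(t))$ is a vector $f(t,u)\in V_\CC^*=\CC^k$. For fixed $t$ these vectors form an $m$-dimensional subspace $\Pi_t$, called a \emph{ruling}.

The triple $(C,E,V)$ is \emph{real} if $C$ and $E$ are defined over $\R$ and $V$ consists of real sections. It is \emph{normal} if $V_\CC=H^0(E)$ and $H^1(E)=0$. In the normal case
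\begin{equation}\label{kdeg}
k=\deg E+m(1-g).
\end{equation}
An $m$-dimensional variety is a \emph{scroll} if it is the union of an irreducible algebraic curve of projective $(m-1)$-planes. Its triple consists of the normalization $C$ of that curve, the dual $E$ of the tautological bundle, and the linear forms.

\begin{theorem}\label{suff}
Let $(C,E,V)$ be a real normal triple, and let $T$ be a connected component of $C(\R)$. Assume that
\begin{itemize}
\item[(i)] the real multiples of the vectors in $\cF$ are exactly the real vectors in $\bigcup_{t\in T}\Pi_t$;
\item[(ii)] there is a symmetric matrix $N$ with $v^\top Nv=1$ for all $v\in\cF$.
\end{itemize}
Then every information matrix is attained by a design with at most $k+mg$ points. If $g\le1$, it is attained with at most $k$ points, and so $\nu=k$.
\end{theorem}

The cases $g=0$ and $m=1$ are essentially contained in the work cited in the introduction. For $g=1$ and $m\ge2$, counting zeros gives only $k+m$ points. The last $m$ points are removed by a Gauss quadrature for vector bundles on an elliptic curve.

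For the converse we make no algebraic assumption. Call the model \emph{analytic} if $\cX$ has nonempty interior in a connected real analytic manifold $\Omega$ on which $f$ is analytic. Then $X$ is irreducible and lies in no hyperplane. Let $m+1$ be the maximal rank of the map $(r,x)\mapsto rf(x)$ on $\R\times\Omega$. We call $m$ the \emph{number of effective factors}; it is at most $\dim\Omega$.

The room for improvement in the Loewner ordering is measured by
\[
s=\dim\operatorname{span}\{M(\eta)-M(\xi):\ M(\eta)\ge M(\xi)\}.
\]
We say that the model has \emph{constant length} if (ii) holds with $N$ positive definite. Then $\trace(NM(\xi))=1$ for all $\xi$, and hence $s=0$. Examples are Fourier regression on tori, regression on spherical harmonics, and random coefficient models after standardization by their variance $f^\top Nf$.

The regularity condition for a triple is
\begin{equation}\tag{R}
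H^1(E)=0,\quad\text{and the products of sections in $V$ span }H^0(S^2E).
\end{equation}

\begin{theorem}\label{nec}
Consider an analytic model with $m\ge1$ effective factors.
\begin{itemize}
\item[(a)] Either $X$ is an $m$-dimensional scroll, or
\begin{equation}\label{gap}
\nu>k+\frac{k-2(m+1)^2-3s}{3(m+1)}.
\end{equation}
In particular, if $k\ge2(m+1)^2+3s$, the de la Garza phenomenon forces $X$ to be an $m$-dimensional scroll.
\item[(b)] If $X$ is an $m$-dimensional scroll satisfying {\rm(R)} and $s=0$, then
\[
\nu\ge\dim H^0(E)+\frac m2\max\{g-1,0\}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{class}
Let $X$ be an irreducible variety of dimension $m\ge1$ that spans $\PP^{k-1}$, where $k\ge2(m+1)^2$. If $X$ is a scroll, assume {\rm(R)}. Then the following are equivalent.
\begin{itemize}
\item[(a)] $X$ is the variety of directions of an analytic model of constant length with $\nu=k$.
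\item[(b)] $X$ is a scroll with a real normal triple, $C(\R)\ne\emptyset$ and $g\le1$.
\end{itemize}
\end{corollary}

Some lower bound on $k$ is needed. The Veronese surface, with $m=2$ and $k=6$, has minimal degree but is not a scroll. We do not claim that $2(m+1)^2$ is the best bound. We also do not classify the scrolls that violate (R). The next example shows that they can behave differently.

\begin{example}
Take a model $f_0$ as in Theorem \ref{suff} with $m=1$, genus $g\ge2$, $\|f_0\|=1$ and an arbitrarily large number $k_0$ of parameters. Put
\[
f(t,u)=(u_0f_0^\top(t),u_1,\dots,u_g)^\top,\qquad \|u\|=1,
\]
so that $k=k_0+g$. Write an information matrix as $RR^\top$ with $R$ square, and let $R_1$ consist of the first $k_0$ rows of $R$. By Theorem \ref{suff}, $R_1R_1^\top=R_2R_2^\top$ for a $k_0\times k$ matrix $R_2$ whose columns are multiples of values of $f_0$. Hence $R_2=R_1O$ with $O$ orthogonal. The $k$ columns of $RO$ are multiples of values of $f$. Thus $\nu=k$, although $g\ge2$.
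\end{example}

\begin{example}
Theorem \ref{nec}(a) is also useful when lengths vary. Consider full polynomial regression of degree $d\ge2$ in $q\ge2$ variables, and let $\Delta=M(\eta)-M(\xi)\ge0$. In the monomial basis, $\Delta_{\alpha\beta}$ depends only on $\alpha+\beta$, and $\Delta_{00}=0$. If $\alpha_i>0$ and $|\alpha|<d$, then $\Delta_{\alpha\alpha}=\Delta_{\alpha-e_i,\alpha+e_i}$. By induction all rows with $|\alpha|<d$ vanish. Therefore $s\le\binom{2d+q-1}{q-1}=o(k)$ as $d\to\infty$. Since $X$ contains no line, the phenomenon fails for all large $d$, on every design space with interior points.
\end{example}

\section{Regression vectors of unequal length}

In genus zero we can allow an arbitrary interval for $t$ and replace condition (ii) by a convexity condition. Let $I$ be a compact interval, and let $\Sigma(t)$, $t\in I$, be positive definite $m\times m$ matrices. Consider
\begin{equation}\label{poly}
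f(t,u)=(u_jt^i)_{1\le j\le m,\ 0\le i\le d_j},\qquad
\cX=\{(t,u):\ t\in I,\ u^\top\Sigma(t)u\le1\}.
\end{equation}
Efficiency functions and denominators that depend on $t$ can be absorbed into $\Sigma$ by rescaling $u$.

A continuous function $\psi$ is \emph{operator convex} on $I$ if $A\mapsto\psi(A)$ is convex, in the Loewner ordering, on the symmetric matrices of every size with spectrum in $I$. Examples are affine functions, $(t+b)^2$ and, for $I\subset(0,\infty)$, the powers $t^\beta$ with $\beta\in[-1,0]\cup[1,2]$ (Bhatia, 1997, Chapter V).

\begin{theorem}\label{opconv}
In model \eqref{poly}, suppose that $\Sigma$ is a finite sum
\[
\Sigma(t)=\sum_l\psi_l(t)\,p_l(t)p_l^\top(t),
\]
where each $\psi_l$ is operator convex on $I$ and the $j$th component of each $p_l$ is a polynomial of degree at most $d_j$. Then for every design $\xi$ with $M(\xi)\ne0$ there is a design $\eta$ with $\operatorname{rank}M(\xi)$ support points and $M(\eta)=cM(\xi)$, $c\ge1$. In particular $\nu=k$.
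\end{theorem}

On a finite design space, distinct lengths are the typical case. The next result shows that the phenomenon occurs there only when the Elfving set (Elfving, 1952) is a cross-polytope.

\begin{theorem}\label{finite}
If $\cX$ is finite, the following are equivalent.
\begin{itemize}
\item[(a)] $\nu=k$.
\item[(b)] For every positive definite $B$, some design with $k$ points minimizes $\trace(BM^{-1}(\xi))$.
\item[(c)] The Elfving set $\operatorname{conv}(\cF\cup-\cF)$ has exactly $2k$ vertices.
\end{itemize}
\end{theorem}

\section{Some applications}

For nonlinear models we consider locally optimal designs, so that $f$ is the gradient of the mean with respect to the parameter. An invertible linear transformation of $f$ does not change $\nu$, by Lemma \ref{dom} below.

\subsection{Rational regression with several factors}

Consider the mean function
\[
\sum_{j=1}^m u_j\sum_{l=1}^{L_j}\frac{a_{jl}}{t+b_{jl}},\qquad t\in I,\quad\|u\|\le1.
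\]
Here $a_{jl}\ne0$, $t+b_{jl}>0$ on $I$, and the $b_{jl}$ are distinct for each fixed $j$. Rational models with one factor were treated by Dette and Melas (2011).

Put $Q_j(t)=\prod_l(t+b_{jl})$ and $v_j=u_j/Q_j^2(t)$. By partial fractions, the gradient is linearly equivalent to $(v_jt^i)$ with $0\le i\le2L_j-1$. This is \eqref{poly} with $\Sigma=\operatorname{diag}(Q_j^4)$. We have
\[
Q_j^4=(t+b_{j1})^2\,\big(Q_j^2/(t+b_{j1})\big)^2,
\]
and the last quotient is a polynomial of degree $2L_j-1$. By Theorem \ref{opconv}, $2\sum_jL_j$ points suffice for all criteria and all these parameter values.

\subsection{Heteroscedastic models with varying coefficients}

Let the mean be $\sum_{j=1}^m u_j\sum_{i=0}^d\theta_{ji}t^i$, where $\|u\|\le1$ and $t\in I\subset(0,\infty)$. Let the variance be proportional to $t^\alpha$ with $-2\le\alpha\le2d+2$. After rescaling $u$, this is \eqref{poly} with $\Sigma=t^\alpha I_m$.

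Write $\alpha=2i+\beta$ with an integer $0\le i\le d$ and $|\beta|\le2$. If $\beta\in[-1,0]\cup[1,2]$, Theorem \ref{opconv} applies directly. Otherwise use the variable $\tau=1/t$ and multiply the linear factors by $t^d$. Then $\Sigma=\tau^{-\beta}\tau^{2(d-i)}I_m$, and the theorem applies again. Hence $\nu=m(d+1)$.

\subsection{Periodic regression with a distance term}

For $0<\kappa<1$ let $\rho(t)=\sqrt{1+\kappa\cos t}$. This is proportional to the distance from a point on a circle to a fixed source off its centre. Consider the mean
\[
\sum_{j=1}^m u_j\{p_j(t)+\rho(t)r_j(t)\},\qquad t\in[0,2\pi],\quad\|u\|=1,
\]
where $p_j$ and $r_j$ are unknown trigonometric polynomials of degrees at most $d_j\ge1$ and $d_j-1$.

With $z=e^{it}$, the curve $\rho^2=1+\kappa(z+z^{-1})/2$ is a double cover of the $z$-line with four branch points, so it has genus one. Its real structure is $(z,\rho)\mapsto(1/\bar z,\bar\rho)$, and $\rho>0$ defines a real component. Let $P_0,P_\infty$ be the points over $z=0,\infty$. The $4d_j$ functions $z^i$, $|i|\le d_j$, and $\rho z^i$, $|i|<d_j$, form a basis of the sections of $E_j=\cO(2d_jP_0+2d_jP_\infty)$.

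Theorem \ref{suff} applies with $E=\bigoplus_jE_j$, where (ii) is the identity $\sum u_j^2=1$. Hence $\nu=k=4\sum_jd_j$.

\section{Appendix: proofs}

\subsection{Preliminaries}

\begin{lemma}\label{dom}
We have $\nu\le n$ if and only if for every design $\xi$ there is a design $\eta$ with at most $n$ points and $M(\eta)\ge M(\xi)$.
\end{lemma}

\begin{proof}
Criteria are isotonic, which gives one direction. For the other, if $M_0=M(\xi)$ is nonsingular, use the criterion $\lambda_{\min}(M_0^{-1/2}MM_0^{-1/2})$. The singular case follows by approximation, because the information matrices of designs with at most $n$ points form a compact set.
\end{proof}

We write $h^i=\dim H^i$ and use Bertini's theorems and the following classical results.

\begin{itemize}
\item[(P1)] \emph{Riemann--Roch.} A bundle $E$ of rank $m$ on a curve of genus $g$ has $h^0(E)-h^1(E)=\deg E+m(1-g)$.

\item[(P2)] \emph{Atiyah (1957).} On a curve of genus one, a nonzero bundle of degree zero without subbundles of positive degree contains a line subbundle of degree zero.

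\item[(P3)] \emph{Castelnuovo.} Let $X$ be irreducible, of dimension $n\ge1$ and degree $d$, and let it span $\PP^{k-1}$. Then $d\ge k-n$, and the quadratic forms restricted to $X$ form a space of dimension at least
\[
nk-\binom n2+\min\{d,\,2k-2n-1\}.
\]
Indeed, $n$ general hyperplane sections lower this dimension by at least $k,k-1,\dots,k-n+1$. They leave $d$ points in linearly general position in $\PP^{k-n-1}$, which account for the last term (Arbarello et al., 1985, Chapter III).

\item[(P4)] \emph{Clifford.} An irreducible curve of degree $d<2r$ spanning $\PP^r$ has geometric genus at most $d-r$.

\item[(P5)] \emph{Surfaces.} Let $S$ be a smooth projective surface with canonical divisor $K$, and let $H$ be nef. If $K\cdot H<0$, then $S$ has Kodaira dimension $-\infty$ and $K^2\le9$. If $K+H$ is not nef, it is negative on a $(-1)$-curve, on a fibre of a $\PP^1$-bundle structure of $S$, or on a line in $S=\PP^2$ (Koll\'ar and Mori, 1998, Theorems 1.24 and 1.28). An irreducible projective surface with two lines through its general point is a plane or a quadric.
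\end{itemize}

\subsection{Proof of Theorem \ref{suff}: the general bound}

Regard a section $P$ of $S^2E$ as a family of quadratic forms $P_t$ on the spaces $E_t^*$. For $t\in T$ and real $u\in E_t^*$, call the functional $P\mapsto P_t(u)$ on $H^0(S^2E)$ an \emph{atom}.

By (i), a design $\xi$ gives a finite sum $\Lambda$ of atoms such that $M(\xi)$ is the bilinear form $(a,a')\mapsto\Lambda(aa')$ on $V$. If $\Lambda$ is also a sum of $n$ atoms, then (i) gives $M(\xi)=\sum_{i=1}^nw_iv_iv_i^\top$ with $v_i\in\cF$ and $w_i\ge0$. By (ii), $\sum w_i=\trace(NM(\xi))=1$.

In view of \eqref{kdeg}, it suffices to prove the following statement. \emph{For any globally generated real bundle $E$ of rank $m$, every sum of atoms is a sum of at most $\deg E+m$ atoms.} We use induction on $m$, the case $m=0$ being empty.

The sum of the squares of a real basis of $H^0(E)$ is positive definite on every fibre over $T$. Hence the atoms generate a closed pointed cone. Subtract from $\Lambda$ the largest multiple of a fixed nonzero atom that keeps it in this cone. The remainder $\Lambda_0$ lies on the boundary. So there is a real section $P\ne0$, nonnegative definite over $T$, with $\Lambda_0(P)=0$.

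Let $G\subset E$ be the subbundle generated by the image of $P:E^*\to E$. Let $r\ge1$ be its rank, and put $Q=E/G$. Then $P$ is a section of $S^2G$, and $\det P$ is a nonzero section of $(\det G)^2$.

For $t\in T$ let $e_t$ be the corank of $P_t$ on $G_t^*$. Near $t$, the Schur complement of a maximal nonsingular principal block is an $e_t\times e_t$ matrix which is nonnegative definite along $T$ and vanishes at $t$. It therefore vanishes to second order. Thus $\det P$ has a zero of order at least $2e_t$, and
\[
\sum_{t\in T}e_t\le\deg G.
\]

The vectors $u_1,u_2,\dots$ of the atoms of $\Lambda_0$ over $t$ lie in $\ker P_t\subset E_t^*$. This kernel contains $Q_t^*$ with codimension $e_t$. An orthogonal transformation of the list $(u_i)$ preserves $\sum u_i\otimes u_i$, so we may assume that at most $e_t$ of these vectors lie outside $Q_t^*$.

The atoms with vectors in $Q^*$ are atoms for the globally generated bundle $Q$. By induction they can be replaced by $\deg Q+m-r$ atoms. The total number is at most
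\[
1+\deg G+\deg Q+m-r\le\deg E+m.
\]

\subsection{Proof of Theorem \ref{suff}: genus one}

The link between symplectic extensions, Lagrangian subbundles and secant spaces is known over $\CC$; see Choe and Hitching (2012). We use positivity to obtain a decomposition with nodes in $T$ and positive weights.

Here $k=\deg E$. Every nonzero quotient bundle of $E$ is globally generated and has $H^1=0$, so it has positive degree by (P1). Consequently nonzero subsheaves of $E^*$ have negative degree, and line subbundles of $E$ have degree at most $k$.

Collect the atoms of $\Lambda$ over $t$ into a nonnegative definite form $A_t$ on $E_t$, with $A_t=0$ at all other points of $C$. By approximation and compactness, as in Lemma \ref{dom}, we may assume that $M=M(\xi)$ is positive definite and that $A_t$ is positive definite at more than $k$ points. Fix a real holomorphic differential $dz\ne0$. It has no zeros.

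\medskip\noindent\emph{Step 1: a symplectic bundle.}
Let $W$ be the sheaf of pairs $(a,b)$ with the following properties: $a$ is a holomorphic section of $E$, $b$ is a section of $E^*$ with at most simple poles, and
\[
\operatorname{Res}_t(b\,dz)=A_t\,a(t)\quad\text{for all }t.
\]
Locally, with $z(t)=0$, this means $b=A_ta/z+b_0$ with $b_0$ holomorphic. Thus $W$ is a real bundle and an extension $0\to E^*\to W\to E\to0$, so $\deg W=0$. The alternating form
\[
\omega\big((a,b),(a',b')\big)=b(a')-b'(a)=b_0(a')-b_0'(a)
\]
is holomorphic and nondegenerate.

\medskip\noindent\emph{Step 2: if $L\otimes\bar L$ is trivial for a line bundle $L$, then $H^0(W\otimes L)=0$.}
Write $L=\cO(D)$, with $D$ of degree zero and disjoint from $C(\R)$. There is a real rational function $\psi$ with divisor $D+\bar D$. It has no zero or pole on the connected set $T$, so we may take $\psi>0$ there.

If $(a,b)$ is a section of $W(D)$, then $b(\psi\bar a)\,dz$ has poles only where $A_t\neq0$. The residue theorem gives
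\begin{equation}\label{herm}
\sum_t\psi(t)\,A_t\big(a(t),\overline{a(t)}\big)=0.
\end{equation}
Hence $a$ vanishes at more than $k$ points. If $a\ne0$, it would generate a line subbundle of $E(D)$, and so of $E$, of degree greater than $k$. Thus $a=0$. Now $b$ is a section of $E^*(D)$, and it vanishes because nonzero subsheaves of $E^*$ have negative degree.

\medskip\noindent\emph{Step 3: $W$ has a real subbundle $G$ of degree zero with $G=G^\perp$.}
Choose a real isotropic subbundle $G$ of degree zero and maximal rank, and suppose that $W'=G^\perp/G\ne0$. Since $W/G^\perp\cong G^*$, both $G^\perp$ and $W'$ have degree zero.

Let $L\otimes\bar L$ be trivial. Step 2 gives $H^0(G\otimes L)=H^0(G^\perp\otimes L)=0$, and (P1) gives $H^1(G\otimes L)=0$. Therefore
\begin{equation}\label{van}
H^0(W'\otimes L)=0.
\end{equation}
Taking $L=\cO$ and using (P1), we see that $W'$ has no subsheaf of positive degree. By (P2) it has a line subbundle $J$ of degree zero. The bundle $J\otimes\bar J$ is nontrivial, since otherwise \eqref{van} would fail for $L=J^{-1}$.

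The pairing of $J$ with $\bar J$ under $\omega$ is a section of a nontrivial line bundle of degree zero, so it vanishes. Hence $J+\bar J$ is real and isotropic. As a sheaf it is $J$ or $J\oplus\bar J$, so it has degree zero. It is a subbundle, because its saturation cannot have positive degree. Its preimage in $G^\perp$ contradicts the maximality of $G$.

\medskip\noindent\emph{Step 4: the projection $\pi:G\to E$ is injective as a map of sheaves.}
Otherwise $\ker\pi\subset E^*$ has negative degree. Then $\pi(G)$ has positive degree, and therefore a nonzero real section $a\in V$. Lift $a$ locally to $(a,b)\in G$. Two lifts differ by an element of $\ker\pi$, which annihilates $a$ because $G$ is isotropic. So $b(a)\,dz$ is a globally defined differential. Its residues add up to $M(a,a)>0$, a contradiction.

\medskip\noindent\emph{Step 5: a quadrature with $k$ real nodes.}
Generically $G$ is now the graph of a real rational map $B:E\to E^*$, which is symmetric because $G$ is isotropic. The torsion sheaf $Z=E/\pi(G)$ has length $\deg E-\deg G=k$. For germs $a,a'$ of sections of $E$ at $t\in C$, put
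\[
\beta_t(a,a')=A_t\big(a(t),a'(t)\big)-\operatorname{Res}_t\big((Ba)(a')\,dz\big).
\]
This depends only on the product $aa'$ and extends linearly to germs of sections of $S^2E$. By the definition of $W$ it vanishes if $a\in\pi(G)$. Thus $\beta_t$ is a symmetric form on the stalk $Z_t$. The residue theorem gives
\begin{equation}\label{quad}
\Lambda(P)=\sum_t\beta_t(P),\qquad P\in H^0(S^2E).
\end{equation}

In particular, the form $\beta=\bigoplus\beta_t$ pulls back to $M$ under $V_\CC\to\bigoplus Z_t$. This map is therefore injective. It is bijective since both spaces have dimension $k$. It commutes with conjugation, so $\beta$ is positive definite on the real part of $\bigoplus Z_t$.

Let $\chi$ be a real rational function without poles on the support of $Z$. Multiplication by $\chi$ is real and $\beta$-symmetric. Hence it is diagonalizable with real eigenvalues, and these are the values of $\chi$ on the support.

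At a nonreal point one could choose $\chi$ with a nonreal value, so the support lies in $C(\R)$. Next choose $\chi$ with a simple zero at a support point $t$. It acts on $Z_t$ nilpotently, hence as zero. Therefore $Z_t$ is a quotient of the fibre $E_t$, and $\beta_t$ is a sum of $\dim Z_t$ squares of real linear forms on $E_t$. Now \eqref{quad} reads
\begin{equation}\label{gauss}
\Lambda(P)=\sum_{i=1}^kP_{t_i}(u_i),\qquad t_i\in C(\R),\quad u_i\in E_{t_i}^*\text{ real}.
\end{equation}

\medskip\noindent\emph{Step 6: all nodes lie in $T$.}
If $T\ne C(\R)$, the curve has an equation $y^2=(x-e_1)(x-e_2)(x-e_3)$ with $e_1>e_2>e_3$. For $e_2<c<e_1$, the function $x-c$ has opposite signs on the two real components. Its zeros are a conjugate pair and its pole is double, so its divisor has the form $D+\bar D$ with $\deg D=0$.

Multiplying by $\pm\chi\bar\chi$ for a suitable rational function $\chi$, we move $D$ off $C(\R)$. We obtain a function $\psi$ with divisor $D+\bar D$ which is positive on $T$ and negative on the other component.

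By the argument following \eqref{herm}, the Hermitian form $a\mapsto\Lambda(\psi a\bar a)$ is positive definite on $H^0(E(D))$. This space has dimension at least $k$. By \eqref{gauss} the form equals
\[
\sum_{i=1}^k\psi(t_i)\,|u_i(a(t_i))|^2.
\]
Hence all $k$ coefficients $\psi(t_i)$ are positive, and all $t_i$ lie in $T$. \qed

\subsection{Proof of Theorem \ref{nec} and Corollary \ref{class}}

Let $h$ be the dimension of the span of the matrices $f(x)f^\top(x)$. By analyticity this span is the same over $\cX$ and over $\Omega$. Also, $h$ is the dimension of the space of quadratic forms restricted to $X$.

We first use Sard's theorem, as di Dio and Schm\"udgen (2018) do for moment cones. Let $\Delta$ range over the $s$-dimensional space in the definition of $s$. By Lemma \ref{dom}, the image of the map
\[
(r_1,x_1,\dots,r_\nu,x_\nu,\Delta)\longmapsto\sum_{i=1}^\nu r_i^2f(x_i)f^\top(x_i)-\Delta
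\]
contains the cone generated by all information matrices. This cone has interior points in the $h$-dimensional span. The map has rank at most $(m+1)\nu+s$ everywhere, so
\begin{equation}\label{sard}
h\le(m+1)\nu+s.
\end{equation}

\medskip\noindent\emph{Part (a).}
Suppose that \eqref{gap} fails, and put $\sigma=s+(m+1)(\nu-k)\ge0$. Then
\[
h\le(m+1)k+\sigma,\qquad k\ge2(m+1)^2+3\sigma>\binom{m+2}2+\sigma.
\]
Let $n=\dim X\ge m$ and $d=\deg X$. By (P3), $h\ge(n+1)k-\binom{n+1}2$, and this expression increases with $n$ for $n\le k-1$. If $n>m$, we would get
\[
h\ge(m+2)k-\binom{m+2}2>(m+1)k+\sigma.
\]
Thus $n=m$. This settles the case $m=1$, so let $m\ge2$.

Since $2k-2m-1>k+\binom m2+\sigma$, (P3) now gives
\[
d\le k+\binom m2+\sigma<2(k-m).
\]
A general curve section of $X$ spans $\PP^{k-m}$. By (P4) its geometric genus $\gamma$ satisfies
\[
\gamma\le d-k+m\le\binom{m+1}2+\sigma.
\]
It follows that
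\begin{equation}\label{large}
d-4\gamma\ge k-m-3\gamma\ge\frac{m^2+3m+4}2\ge7.
\end{equation}

That such a large degree forces a ruling goes back to Hartshorne (1969). We give the argument in the form needed here. Let $S$ be a general surface section of $X$, let $\tilde S$ be the minimal resolution of its normalization, and let $H$ be the pullback of a hyperplane. Then $H$ is nef, $H^2=d$, and $K\cdot H=2\gamma-2-d<0$. By (P5) and \eqref{large},
\[
(K+H)^2=K^2+4\gamma-4-d<0,
\]
so $K+H$ is not nef.

Consider the three cases in (P5). A $(-1)$-curve on which $K+H$ is negative has $H$-degree zero, which contradicts minimality. If $\tilde S=\PP^2$, then $H$ has degree at most two, so $d\le4$, which contradicts \eqref{large}. Hence $\tilde S$ is a $\PP^1$-bundle whose fibres have $H$-degree less than two. This degree is not zero, because $\tilde S\to S$ is birational. So $S$ is covered by lines. As $d>2$, exactly one line of $S$ passes through a general point.

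For a general point $p\in X$, let $Y_p\subset\PP(T_pX)=\PP^{m-1}$ be the set of directions of the lines in $X$ through $p$. A general surface section through $p$ determines a general line in $\PP^{m-1}$. By the previous paragraph this line meets $Y_p$ in exactly one point. Thus $Y_p$ contains exactly one irreducible hypersurface, and it is a hyperplane.

In other words, exactly one $(m-1)$-plane of $X$ passes through $p$. These planes form a unique irreducible family that covers $X$, and the family has dimension one. Hence $X$ is a scroll.

\medskip\noindent\emph{Part (b).}
Put $k'=h^0(E)=\deg E+m(1-g)$. The bundle $S^2E$ has rank $\binom{m+1}2$ and degree $(m+1)\deg E$. By (R) and (P1),
\[
h=h^0(S^2E)\ge(m+1)k'+\binom{m+1}2(g-1).
\]
Together with \eqref{sard} this gives $\nu\ge k'+m(g-1)/2$.

It remains to show $\nu\ge k'$. For each nonzero $v\in\cF$ choose $(t,u)$ with $v=f(t,u)$. A design then defines the complex bilinear form
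\[
\sum_iw_i\,u_i(a(t_i))\,u_i(a'(t_i))
\]
on $H^0(E)$. Its rank is at most the number of support points. By (R), the form depends only on the information matrix.

The chosen points $(t,[u])$ are Zariski dense in the bundle of lines in $E^*$. Indeed, that bundle is irreducible of dimension $m$, and their closure maps onto $X$. So $k'$ of them give independent functionals on $H^0(E)$, and some design has a form of rank $k'$. Since $s=0$, Lemma \ref{dom} shows that its information matrix is attained with at most $\nu$ points. Hence $\nu\ge k'$. \qed

\medskip\noindent\emph{The corollary.}
Assume (a). Then $s=0$, and the number of effective factors is at most $\dim X$. By Theorem \ref{nec}(a) the two numbers agree and $X$ is a scroll. Part (b) gives $h^0(E)=k$ and $g\le1$.

The family of rulings is unique, so it is invariant under conjugation and the triple is real. The unique ruling through a general real direction is real. There are infinitely many such rulings, so $C(\R)\ne\emptyset$.

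Conversely, assume (b) and choose a component $T$ of $C(\R)$. Take as design space a connected component of the compact analytic manifold
\[
\{(t,u):\ t\in T,\ u\in E_t^*\text{ real},\ \|f(t,u)\|=1\}.
\]
Its variety of directions is $X$, and Theorem \ref{suff} gives $\nu=k$. \qed

\subsection{Proof of Theorem \ref{opconv}}

We combine the eigenvalue construction of Gauss quadrature with the inequality of Davis (1957). The inequality states that if a symmetric operator has spectrum in $I$ and $\psi$ is operator convex on $I$, then $\psi$ of a compression of the operator is at most the compression of $\psi$ of the operator.

Let $\mathcal H$ be the image of $V$ in $L^2(\xi)$. Its dimension is $r=\operatorname{rank}M(\xi)$. Let $A$ be the compression to $\mathcal H$ of multiplication by $t$. Choose orthonormal eigenvectors $e_1,\dots,e_r$ of $A$, with eigenvalues $t_1,\dots,t_r\in I$. Define $v_\mu\in\R^m$ by $v_{\mu j}=\langle u_j,e_\mu\rangle$.

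For $a\in V$ we have $\langle ta,e_\mu\rangle=t_\mu\langle a,e_\mu\rangle$. Induction on the power of $t$ gives
\[
\langle a,e_\mu\rangle=a(t_\mu,v_\mu)\quad\text{for all }a\in V.
\]
In particular $v_\mu\ne0$, and Parseval's identity gives
\[
M(\xi)=\sum_{\mu=1}^r f(t_\mu,v_\mu)f^\top(t_\mu,v_\mu).
\]
Put $w_\mu=v_\mu^\top\Sigma(t_\mu)v_\mu>0$ and $a_l=u^\top p_l(t)\in V$. By Davis's inequality,
\[
w:=\sum_\mu w_\mu=\sum_l\langle\psi_l(A)a_l,a_l\rangle
\le\sum_l\int\psi_l(t)a_l^2\,d\xi=\int u^\top\Sigma(t)u\,d\xi\le1.
\]
The design with weights $w_\mu/w$ at the points $(t_\mu,v_\mu/\sqrt{w_\mu})\in\cX$ has information matrix $M(\xi)/w$. \qed

\subsection{Proof of Theorem \ref{finite}}

We discard the zero vector and identify $v$ with $-v$. Clearly (a) implies (b).

Assume (c), with vertices $\pm v_1,\dots,\pm v_k$. Each $v\in\cF$ equals $\sum c_iv_i$ with $\sum|c_i|\le1$. By the Cauchy--Schwarz inequality, $vv^\top\le\sum|c_i|v_iv_i^\top$. Lemma \ref{dom} gives (a).

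Assume (b). By strict convexity, the optimal matrix $M_B$ is unique, and hence continuous in $B$. By the equivalence theorem (Pukelsheim, 2006, Chapter 7), a nonsingular information matrix $M$ equals $M_B$ if and only if
\[
v^\top M^{-1}BM^{-1}v\le\trace(BM^{-1})\quad\text{for all }v\in\cF.
\]
In that case equality holds at all support points.

For a basis $S\subset\cF$, let $\mathcal B_S$ be the set of those $B$ for which an optimal design is supported on $S$. These finitely many sets are closed in the positive definite cone, and they cover it. We claim that they are disjoint.

Suppose that $B\in\mathcal B_S\cap\mathcal B_{S'}$ with $S\ne S'$. Then there is a positive definite $N$ with $v^\top Nv\le1$ on $\cF$ and equality on $S\cup S'$. A vector $v_0\in S'\setminus S$ is not proportional to any member of $S$. So the $k+1$ matrices $vv^\top$, $v\in S\cup\{v_0\}$, are linearly independent.

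Their convex hull has dimension $k$. Designs with at most $k$ points fill only finitely many polytopes of dimension at most $k-1$. Hence the hull contains a nonsingular $M$ which no such design attains. But $M$ is optimal for the weight matrix $MNM$, contrary to (b). This proves the claim.

The positive definite cone is connected, so one basis $S=\{v_1,\dots,v_k\}$ serves all $B$. Let $v=\sum c_iv_i\in\cF$. Every design with support $S$ has
\[
v^\top M^{-1}v=\sum c_i^2/w_i\ge\Big(\sum|c_i|\Big)^2.
\]
A nonsingular design with weight at least $1-\epsilon$ at $v$ has $v^\top M^{-1}v\le1/(1-\epsilon)$. Compare the two for $B=vv^\top+\delta I_k$, and let first $\delta\to0$ and then $\epsilon\to0$. This gives $\sum|c_i|\le1$, which is (c). \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Arbarello, E., Cornalba, M., Griffiths, P. A. and Harris, J. (1985). \emph{Geometry of Algebraic Curves I}. Springer.

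Atiyah, M. F. (1957). Vector bundles over an elliptic curve. \emph{Proc. London Math. Soc.} 7.

Baldi, L., Blekherman, G. and Sinn, R. (2024). Nonnegative polynomials and moment problems on algebraic curves. arXiv:2407.06017.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Blekherman, G., Smith, G. G. and Velasco, M. (2016). Sums of squares and varieties of minimal degree. \emph{J. Amer. Math. Soc.} 29.

Choe, I. and Hitching, G. H. (2012). Lagrangian subbundles of symplectic bundles over a curve. \emph{Math. Proc. Cambridge Philos. Soc.} 153.

Davis, C. (1957). A Schwarz inequality for convex operator functions. \emph{Proc. Amer. Math. Soc.} 8.

de la Garza, A. (1954). Spacing of information in polynomial regression. \emph{Ann. Math. Statist.} 25.

Dette, H., Liu, X. and Yue, R.-X. (2020). Design admissibility and de la Garza phenomenon in multi-factor experiments. arXiv:2003.09493. A journal version appeared in \emph{Ann. Statist.} 50 (2022); our comments refer to the arXiv text.

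Dette, H. and Melas, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. \emph{Ann. Statist.} 39.

Dette, H. and Schorning, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. \emph{Ann. Statist.} 41.

di Dio, P. J. and Kummer, M. (2021). The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions. \emph{Math. Ann.} 380.

di Dio, P. J. and Schm\"udgen, K. (2018). The multidimensional truncated moment problem: Carath\'eodory numbers. \emph{J. Math. Anal. Appl.} 461.

Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23.

Hartshorne, R. (1969). Curves with high self-intersection on algebraic surfaces. \emph{Publ. Math. IH\'ES} 36.

Hildebrand, R. (2016). Spectrahedral cones generated by rank 1 matrices. \emph{J. Global Optim.} 64.

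Koll\'ar, J. and Mori, S. (1998). \emph{Birational Geometry of Algebraic Varieties}. Cambridge University Press.

Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM.

Riener, C. and Schweighofer, M. (2018). Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions. \emph{J. Complexity} 45.

Sinap, A. and Van Assche, W. (1994). Polynomial interpolation and Gaussian quadrature for matrix-valued functions. \emph{Linear Algebra Appl.} 207.

Yang, M. (2010). On the de la Garza phenomenon. \emph{Ann. Statist.} 38.

Yang, M. and Stufken, J. (2009). Support points of locally optimal designs for nonlinear models with two parameters. \emph{Ann. Statist.} 37.

Yang, M. and Stufken, J. (2012). Identifying locally optimal designs for nonlinear models: a simple extension with profound consequences. \emph{Ann. Statist.} 40.

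\endgroup
\end{document}
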